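# Paths That Force Chaos on a Steering-Limited Unicycle under Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a unit-speed unicycle on an oriented Riemannian surface, steered by a locally Lipschitz static feedback with $|\omega|\le\kappa$. Local exponential path following is possible once $\kappa$ exceeds the curvature of the path. We show that, for certain paths, every such controller is chaotic away from the path. On every surface, including the plane, and for every $\kappa$, we construct a smooth Jordan curve whose invariance in one direction of travel forces positive topological entropy. Its length and curvature are bounded independently of $\kappa$. For a family of three-circle paths on the sphere and a family of circles on the flat torus, followed in both directions, we find the exact critical steering bound. Below it, every smooth controller fails on a set of Hausdorff dimension greater than two. Above it, a smooth controller achieves almost global convergence with finitely many closed orbits.

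## I. Introduction

Path following asks a vehicle to approach a curve and travel along it with no prescribed timing. Akhtar and Al Lawati [1] solve this problem locally for a unicycle on a surface. Their fixed-speed controller makes the unit tangent lift $\Gamma$ of the path, which contains both directions of travel, invariant and exponentially stable. On $\Gamma$ it steers with the curvature of the path, so for a compact path it can be cut off to respect any larger steering bound. We ask how well behaved the global closed loop can then be made.

Topology is known to restrict stabilizability and domains of attraction [2], [3]. Those restrictions leave room for an almost global controller whose only defects are a few unstable closed orbits. Bounded steering is treated by sliding modes in [4], [5]. The recent paper [5] assumes that points within one turning radius of the path have a unique nearest point on it. We show that when such a clearance condition fails, continuity and invariance can force infinitely many unwanted closed orbits.

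The closed loops in question are the generalized thermostats of [6]. Positive entropy is classical for geodesic flows in higher genus [7]. It is also known for particular or suitably perturbed magnetic fields [8], [9]. In our setting, the feedback is arbitrary apart from its bound and its values on the lifted path. It need not preserve a volume or have a variational principle, and the surface may be simply connected. We know of no earlier entropy lower bound of this kind for path following.

The closest analytic work is the existence theory for marginally trapped surfaces between strict barriers, due to Andersson and Metzger [10] and Eichmair [11]. Eichmair notes that his method also handles curvature prescribed by a continuous function of point and normal. Proposition 5 is a version for curves, with barriers that are only piecewise smooth and not everywhere strict. Our proof of it combines the idea of Mather's graph theorem [12] with Browder's partition-of-unity argument [13].

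We prove three main results.

1. A configuration of bottlenecks, called a maze, forces an explicit positive entropy on every steering-limited static feedback that leaves $\Gamma$ invariant; see Theorem 7.
2. On every oriented surface, a single Jordan curve forces positive entropy even when only one direction is invariant. Its curvature can be an arbitrarily small fraction of the steering bound; see Theorem 9.
3. On a closed surface, a clearance condition allows almost global path following with zero entropy; see Theorem 12. For two families of paths, this meets the lower bound and gives the exact threshold; see Theorem 13.

**Notation:** We write $|\cdot|$ for the length of a curve or the area of a region, $\operatorname{Per}$ for perimeter, $\triangle$ for symmetric difference, $\chi$ for Euler characteristic, and $\dim_H$ for Hausdorff dimension. A *crosscut* of a compact surface is a smooth embedded arc that meets the boundary exactly at its endpoints, transversally.

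## II. Mathematical Preliminaries

We use the compactness and lower semicontinuity of sets of finite perimeter, and the inequality
$$
\operatorname{Per}(E\cap F)+\operatorname{Per}(E\cup F)\le \operatorname{Per}(E)+\operatorname{Per}(F). \tag{1}
$$
It also holds for the perimeters within any Borel set [14].

A set $E$ with compact boundary in a Riemannian surface is an *$L$-minimizer* if
$$\operatorname{Per}(E)\le\operatorname{Per}(F)+L|E\triangle F|$$
whenever $E\triangle F$ is relatively compact. We orient $\partial E$ with $E$ on its left.

**(F1)** After modification on a null set, an $L$-minimizer is bounded by finitely many disjoint embedded closed $C^{1,1}$ curves.

**(F2)** Suppose that $L$-minimizers $E_j$, with boundaries in a fixed compact set, converge to $E$ in $L^1$, and that $x_j\in\partial E_j$ tends to $x$. Then $x\in\partial E$, and the oriented unit tangents at $x_j$ converge to that at $x$.

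The $C^1$ regularity and (F2) are Tamanini's theorem [15], which requires Euclidean perimeter to be minimal in balls of radius $\rho$ up to an error $O(\rho^2)$. This holds in isothermal charts, because the perimeter in such a ball and the oscillation of the conformal factor are both $O(\rho)$. Varying a local graph then bounds its curvature by $L$, which gives $C^{1,1}$.

The statements on dimension use one more fact.

**(F3)** A smooth nonsingular flow of positive topological entropy on a closed three-manifold has a horseshoe for a return map to a transverse disc ([16], and [17] for flows). The local stable set of a smooth surface horseshoe is, in $C^1$ coordinates, the product of an interval and a Cantor set of positive Hausdorff dimension [18, Ch. 4].

## III. Modeling

Let $M$ be a smooth connected oriented Riemannian surface without boundary, for example a regular level surface in $\mathbb R^3$. The state $(x,\tau)$ lies in the unit tangent bundle $Q=UTM$. Let $\sigma$ be $\tau$ rotated to the left by a right angle. At unit speed, the model of [1] has the intrinsic form
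$$
\dot x=\tau,\qquad \nabla_{\dot x}\tau=\omega(x,\tau)\,\sigma. \tag{2}
$$
Its solutions are the unit-speed curves whose signed geodesic curvature $k$ equals $\omega(x,\tau)$. Its vector field is $X+\omega V$, where $X$ generates the geodesic flow and $V$ rotates the heading. For another constant speed $\bar v$, our steering bounds apply to $\omega/\bar v$.

A *$\kappa$-feedback* is a locally Lipschitz function $\omega:Q\to[-\kappa,\kappa]$. No bound is placed on its gains.

## IV. Problem Formulation

The path $C\subset M$ is a nonempty compact smooth one-dimensional submanifold without boundary, with curvature $k_C$. As in [1], it may be disconnected. Put
$$\Gamma=\{(x,\tau)\in Q: x\in C,\ \tau\in T_xC\}.$$
If $C$ is oriented, $\Gamma_+\subset\Gamma$ consists of its positive unit tangents.

Let $h(\omega)$ be the supremum of the topological entropies of (2) on compact invariant sets. The *failure set* $\mathcal F(\omega)$ consists of the states whose forward orbits do not converge to $\Gamma$.

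**Problem 1.** For a closed surface $M$, find a smooth $\kappa$-feedback such that

- **P1.1** $\Gamma$ is invariant and locally exponentially stable;
- **P1.2** every forward orbit converges to one of finitely many hyperbolic closed orbits, of which only those in $\Gamma$ are attracting.

For a solution, $\mathcal F(\omega)$ is a finite union of stable manifolds of dimension at most two, so convergence is almost global. Every ergodic measure is carried by a closed orbit, so $h(\omega)=0$ by the variational principle.

By [1], P1.1 alone can be met whenever $\kappa>\max|k_C|$. The next two lemmas will measure the failure of P1.2.

**Lemma 1.** *Let $P\subset M$ be a compact subsurface with $C^1$ boundary. Let $N(T)$ be the number of free homotopy classes of $P$ represented by closed solutions in $P$ of length at most $T$. Then*
$$h(\omega)\ge\limsup_{T\to\infty}T^{-1}\log N(T).$$

*Proof.* The states whose full orbits stay over $P$ form a compact invariant set. A neighborhood of $P$ retracts onto $P$. Hence there is $\eta>0$ such that two unit-speed loops in $P$ are homotopic in $P$ whenever their lengths differ by at most $\eta$ and they stay $\eta$-close until the shorter one closes.

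Choose one solution in each class. At least $N(T)/(1+T/\eta)$ of them have lengths in a common interval of length $\eta$. Their initial states are $(T,\eta)$-separated. ∎

**Lemma 2.** *If $M$ is closed, $\omega$ is smooth and $h(\omega)>0$, then $\dim_H\mathcal F(\omega)>2$.*

*Proof.* If an orbit converges to $\Gamma$, its limit set is one of the finitely many closed orbits contained in $\Gamma$. Take a horseshoe from (F3), and pass to a sub-horseshoe that misses these orbits. Its stable set lies in $\mathcal F(\omega)$ and has dimension greater than one in the transverse disc. The flow direction adds one. ∎

## V. Lower Bound 1: Mazes

### A. Closed solutions in an annulus

Let $A$ be a compact annulus immersed in $M$. Pull back the metric, the orientation and the $\kappa$-feedback $\omega$ to it. Orient its two boundary curves in the same direction around $A$, with $A$ on the right of $\partial_0A$ and on the left of $\partial_1A$.

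We call $A$ a *barrier annulus* if its boundary is $C^1$ and piecewise smooth, and each piece is of one of two kinds:

- a *wall*, which solves (2) in the given direction;
- a *cap*, whose curvature toward the interior of $A$ exceeds $\kappa$.

Extend $A$ to a slightly larger open annulus $\hat A$. Let $O_0$ be the component of $\hat A\setminus A$ adjacent to $\partial_0A$, and put $O_1=O_0\cup A$. The set
$$\mathcal B=\{f\in L^\infty(A):|f|\le\kappa\}$$
is compact and metrizable in the weak-$*$ topology. For $f\in\mathcal B$, an *$f$-minimizer* is a minimizer of
$$
\mathcal J_f(E)=\operatorname{Per}(E)-\int_{E\cap A}f,\qquad O_0\subset E\subset O_1,
$$
with perimeter taken in $\hat A$. Minimizers exist by the direct method. We will choose $f$ to agree approximately with the feedback along its own minimizers.

**Lemma 3.** *There is $L$, independent of $f\in\mathcal B$, such that every $f$-minimizer is an $L$-minimizer in $\hat A$.*

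*Proof.* The outer unit normal of $O_i$ is Lipschitz. Extend it to a compactly supported Lipschitz field of norm at most one. The divergence theorem gives a constant $L_0$ with
$$\operatorname{Per}(O_i)\le\operatorname{Per}(G)+L_0|G\triangle O_i|$$
for every $G$. Applying this to $F\cup O_1$ and $F\cap O_0$, and using (1), gives
$$
\begin{aligned}
\operatorname{Per}(F\cap O_1)&\le\operatorname{Per}(F)+L_0|F\setminus O_1|,\\
\operatorname{Per}(F\cup O_0)&\le\operatorname{Per}(F)+L_0|O_0\setminus F|.
\end{aligned}
$$
Let $E$ be an $f$-minimizer. The admissible set $F'=(F\cap O_1)\cup O_0$ then satisfies
$$\operatorname{Per}(F')\le\operatorname{Per}(F)+L_0|E\triangle F|,\qquad |E\triangle F'|\le|E\triangle F|.$$
Since $\mathcal J_f(E)\le\mathcal J_f(F')$, we may take $L=L_0+\kappa$. ∎

Let $\mathcal L(f)\subset UTA$ be the set of oriented unit tangents to the boundaries of all $f$-minimizers.

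**Lemma 4.** *The set $\{(f,q):q\in\mathcal L(f)\}$ is compact in $\mathcal B\times UTA$. For each $f$, the projection $\mathcal L(f)\to A$ is injective.*

*Proof.* Let $f_j\to f$, and let $E_j$ be $f_j$-minimizers. Their perimeters are bounded, so a subsequence converges in $L^1$ to a set $E$. Then $\int_{E_j\cap A}f_j\to\int_{E\cap A}f$, and lower semicontinuity shows that $E$ is an $f$-minimizer. Lemma 3 and (F2) give the first assertion.

Now let $E$ and $F$ be $f$-minimizers. By (1), so are $E\cap F$ and $E\cup F$, and equality holds in (1). Suppose that the oriented tangents differ at some $x\in\partial E\cap\partial F$.

If they are transverse, the density of $E\cap F$ at $x$ lies strictly between $0$ and $1/2$. This contradicts (F1).

If they are opposite, $E\cap F$ has density $0$ at $x$ and $E\cup F$ has density $1$. By (F1), neither has any perimeter in a small ball about $x$. Thus (1) is strict within that ball. It also holds outside the ball, so it is strict globally, again a contradiction. ∎

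**Proposition 5.** *A barrier annulus contains a closed solution of (2) that is homotopic to $\partial_0A$ and has length at most $\frac12(|\partial A|+\kappa|A|)$.*

*Proof.* Fix $\varepsilon>0$. By Lemma 4, $\omega$ defines a continuous function on the compact projection of $\mathcal L(f)$. Extend it by Tietze's theorem to a continuous $\hat f:A\to[-\kappa,\kappa]$. The same lemma shows that
$$
U_f=\{f'\in\mathcal B:\ |\hat f(x)-\omega(x,\tau)|<\varepsilon\ \text{ for all }(x,\tau)\in\mathcal L(f')\}
$$
is an open neighborhood of $f$.

Choose a finite subcover $U_{f_i}$ and a subordinate partition of unity $p_i$. The map $f\mapsto\sum_ip_i(f)\hat f_i$ sends the convex hull of the $\hat f_i$ continuously into itself. Brouwer's theorem gives a fixed point $f$. This function is continuous, and
$$
|f(x)-\omega(x,\tau)|<\varepsilon\quad\text{on }\mathcal L(f). \tag{3}
$$

Let $E$ be an $f$-minimizer, and let $k$ be the curvature of $\partial E$. An outward variation with normal speed $u$ changes $\mathcal J_f$ at rate $\int(k-f)u$. Hence $k=f$ away from $\partial A$. One-sided variations give, almost everywhere,
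$$k\le f\le\kappa\ \text{ near }\partial_1A,\qquad k\ge f\ge-\kappa\ \text{ near }\partial_0A.$$

At a point of $\partial E\cap\partial A$, the two curves have the same oriented tangent. At almost every such point they have the same curvature, since second derivatives of $C^{1,1}$ graphs agree almost everywhere on their coincidence set. Caps have $k>\kappa$ on $\partial_1A$ and $k<-\kappa$ on $\partial_0A$, so contact with caps has length zero. On the contact set with walls, $k=\omega$ almost everywhere. Together with (3), this yields
$$
|k-\omega(x,\tau)|<\varepsilon\quad\text{almost everywhere on }\partial E. \tag{4}
$$

Adding the inequalities $\mathcal J_f(E)\le\mathcal J_f(O_i)$ for $i=0,1$ gives
$$2\operatorname{Per}(E)\le|\partial A|+\kappa|A|.$$
The cycle $\partial E$ is homologous to $\partial_0A$. Each of its components is a simple closed curve, and so has class $0$ or $\pm[\partial_0A]$. Therefore one component is homotopic to $\partial_0A$.

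Let $\varepsilon\to0$. The chosen components have bounded curvature, and their lengths are bounded above and away from zero. A subsequence converges in $C^1$. The integral form of (4) shows that the limit solves (2). ∎

### B. Annuli from bottlenecks

A *$\kappa$-maze for $C$* is a compact connected subsurface $P\subset M$ with $\chi(P)<0$ and nonempty, $C^1$, piecewise smooth boundary, subject to two conditions.

- **M1** Each boundary piece is an arc of $C$ or has curvature greater than $\kappa$ toward $P$.
- **M2** Finitely many disjoint crosscuts $e_i$, the *gates*, cut $P$ into discs, the *rooms*. Each $e_i$ is also a crosscut of a smooth closed disc $D_i\subset P$ whose boundary has inward curvature greater than $\kappa$.

Informally, each gate is too narrow for a U-turn. The path may pass through the interior of $P$.

The graph with rooms as vertices and gates as edges is homotopy equivalent to $P$. Nontrivial free homotopy classes correspond to cyclically reduced closed walks in this graph. Let $N_n$ count the classes whose walks have at most $n$ edges, and put
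$$\lambda=\limsup_n N_n^{1/n}.$$
Since $\pi_1(P)$ is free of rank at least two, $\lambda>1$. Two vertices joined by three edges give $\lambda=2$. One vertex with two loops gives $\lambda=3$.

To *close* a side $e_i$ of a room, glue to it a copy of the part of $D_i$ on the far side of $e_i$. Let $\Lambda$ be the largest value of $\frac12(|\partial R|+\kappa|R|)$, where $R$ is a room with all its gate sides closed.

**Lemma 6.** *For each cyclically reduced closed walk with $n\ge1$ edges, there is an annulus $A$ immersed in $P$ whose core represents the walk and which satisfies $\frac12(|\partial A|+\kappa|A|)\le n\Lambda$. Its boundary is $C^1$ and consists of arcs of $C$ and caps.*

*Proof.* Take one copy of a room for each visit of the walk. The entry and exit sides of each copy are distinct, because the walk is reduced. Gluing the copies cyclically along these sides gives an orientable band, hence an annulus. Close every unused gate side.

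The circle $\partial D_i$ is tangent to $\partial P$ at both ends of $e_i$, because $D_i\subset P$. The new boundary is therefore $C^1$. Its pieces are as claimed by M1 and M2, and each room contributes at most $\Lambda$. ∎

These steps combine into the first lower bound.

**Theorem 7.** *Let $P$ be a $\kappa$-maze for $C$, and let $\omega$ be any $\kappa$-feedback that leaves $\Gamma$ invariant. Then:*

1. *every nontrivial free homotopy class of $P$ contains a closed solution lying in $P$, and there are infinitely many closed orbits outside $\Gamma$;*
2. *$h(\omega)\ge(\log\lambda)/\Lambda>0$;*
3. *if $M$ is closed and $\omega$ is smooth, then $\dim_H\mathcal F(\omega)>2$.*

*Proof.* Invariance of $\Gamma$ makes every arc of $C$ a solution in both directions. The annuli of Lemma 6 are therefore barrier annuli. For each walk with $n$ edges, Proposition 5 gives a closed solution in its class of length at most $n\Lambda$.

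One closed orbit accounts only for the powers of one class, and infinitely many classes are not proper powers. This proves the first statement. Lemmas 1 and 2 give the other two. ∎

## VI. Lower Bound 2: A Single Jordan Curve

The complementary regions of a planar Jordan curve have too little topology to supply the loops of a maze. We therefore let the curve thread through the caps of its own maze.

**Lemma 8.** *For every $M$ there is $K_0$ with the following property. For every $\kappa>0$, some smooth Jordan curve with length and curvature at most $K_0$ has a $\kappa$-maze with $\lambda=3$ and $\Lambda\le K_0(1+\kappa)$.*

*Proof.* Work in a fixed relatively compact coordinate disc. Choose a pair of pants $P_0$ in it. On each of its three boundary curves mark one segment, called a *door*. Arrange that the boundary has convex right-angle corners at the ends of the doors and is smooth elsewhere. Choose two disjoint crosscuts, away from the doors, that cut $P_0$ into a disc.

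Delete the doors from $\partial P_0$, and prolong the three remaining arcs slightly. These disjoint arcs lie on a common smooth Jordan curve $C_0$. Indeed, an ambient isotopy shrinks them and places them on a circle, and we pull that circle back. Perturb $C_0$, keeping the three arcs fixed, to make it transverse to the doors and crosscuts.

These five segments have disjoint flow-box charts $(u_1,u_2)\in[-2,2]^2$ in which:

- the segment is $\{0\}\times[-1,1]$;
- $C_0$ is a finite union of horizontal lines in $|u_2|\le1$, including $u_2=\pm1$;
- $P_0$ is $\{|u_2|\le1\}$ for a crosscut, and $\{|u_2|\le1,\ u_1\le0\}$ for a door.

Fix a smooth $b:\mathbb R\to[0,1]$ that is supported in $(-2,2)$ and equals $1$ on $[-1,1]$. For $0<\varepsilon<1$, pinch the strip $|u_2|\le1$ in each chart by the injective map
$$
(u_1,u_2)\mapsto\big(u_1,\ (1-(1-\varepsilon)b(u_1))\,u_2\big).
$$
This turns $C_0$ into a Jordan curve $C_\varepsilon$. The altered strands are graphs with uniformly bounded derivatives, so its length and curvature are bounded independently of $\varepsilon$.

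Pinch $P_0$ in the same way. At each door, add the half-disc $\{u_1^2+u_2^2\le\varepsilon^2,\ u_1\ge0\}$, and call the result $P_\varepsilon$. Take the two pinched crosscuts as gates, with $D_i=\{u_1^2+u_2^2\le\varepsilon^2\}$.

The geodesic curvatures of these small coordinate circles tend uniformly to infinity as $\varepsilon\to0$. Thus $P_\varepsilon$ is a $\kappa$-maze for small $\varepsilon$. It has one room and two gates, and all lengths and areas entering $\Lambda$ are bounded independently of $\varepsilon$. ∎

Doubling this curve removes the need for two directions of travel.

**Theorem 9.** *For every $M$ there is $K$ such that, for every $\kappa>0$, some smooth oriented Jordan curve $C$ bounding a disc has the following properties.*

1. *$|C|\le K$ and $\max|k_C|\le K$.*
2. *Every $\kappa$-feedback that leaves $\Gamma_+$ invariant has infinitely many closed orbits and satisfies*
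$$h(\omega)\ge\frac1{K(1+\kappa)}.$$
3. *If $M$ is closed and such a feedback is smooth, then $\dim_H\mathcal F(\omega)>2$.*

*Proof.* Take $C_\varepsilon$ and $P_\varepsilon$ from Lemma 8. Fix, independently of $\varepsilon$, a small rectangle in Fermi coordinates about an arc of $C_0$. Choose it to miss $\partial P_0$, the five charts and the rest of $C_0$.

For small $\delta$, the $\delta$-neighborhood of $C_\varepsilon$ is a thin band. Cut the band inside the rectangle. At each cut end, let its two edges flare out as graphs to a fixed width, and join them by a fixed smooth U-turn. The result is a disc. Let $C$ be its boundary, oriented with the disc on the left. For all sufficiently small $\delta$, the length and curvature of $C$ have bounds independent of $\varepsilon$ and $\delta$.

Traverse any arc of $C_\varepsilon$ in $\partial P_\varepsilon$, in either direction. Its parallel at distance $\delta$ *on the right* is a positively oriented arc of $C$. It is therefore a solution of (2).

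Now take an annulus $A$ from Lemma 6, and orient both boundary curves along the walk. Move both curves a distance $\delta$ to their right, within a collar extension of $A$. Parallels of $C^1$, piecewise smooth curves retain that regularity. Arcs of $C_\varepsilon$ become walls, and caps remain caps if $\delta$ is small.

All these annuli are assembled from the same finitely many pieces. Hence one choice of $\delta$ works for every walk. We also choose it so that lengths and areas at most double, and so that all shifted annuli map into one collar neighborhood of $P_\varepsilon$.

For every walk with $n$ edges, Proposition 5 now gives a closed solution in its class of length at most $2n\Lambda$. As before, there are infinitely many closed orbits. Lemma 1, applied to the collar neighborhood, gives $h(\omega)\ge(\log3)/(2\Lambda)$. Lemma 2 gives the last statement. ∎

**Remark 1.** Take $M=\mathbb R^2$ and dilate by $\kappa$. For every $\eta>0$, this gives a smooth oriented Jordan curve of curvature at most $\eta$ such that every $1$-feedback having it as a solution has positive entropy. Thus no fixed margin between steering capacity and path curvature prevents chaos.

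## VII. Feedback Control Scheme

We now construct a controller that shows when Theorem 7 is sharp. Let $M$ be closed. The *reach* of $C$ is the supremum of the radii for which its normal exponential map is an embedding. Along a unit-speed geodesic, let $J$ be the scalar Jacobi field with $J(0)=0$ and $J'(0)=1$. Assume that there is $r>0$ such that
$$
\max|k_C|<\kappa,\qquad r<\operatorname{reach}(C),\qquad |J'(r)|<\kappa J(r)\ \text{ for every geodesic}. \tag{5}
$$
The last condition allows the vehicle to drive around every geodesic circle of radius $r$.

We use the center of the left turning circle as a coordinate, as in the guiding-center description of magnetic motion. Define the diffeomorphism $\Psi:Q\to Q$ by moving $x$ to $\exp_x(r\sigma)$ and parallel transporting $\tau$. Put
$$\mathcal K=d\Psi\{aX+bV:\ |b|<\kappa a\}.$$

**Lemma 10.** *At each point, $\mathcal K$ is an open convex cone in $\operatorname{span}(X,V)$ that contains $V$. The components of $\Psi(\Gamma)$ are the tangent lifts of the components of $\Sigma=\{\operatorname{dist}(\cdot,C)=r\}$, each with one orientation. Their forward velocities lie in $\mathcal K$.*

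*Proof.* A variation with velocity $aX+bV$ produces a normal Jacobi field $j\tau$ along the geodesic in direction $\sigma$, with $j(0)=a$ and $j'(0)=-b$. Thus
$$d\Psi(aX+bV)=j(r)X-j'(r)V.$$
In particular, $d\Psi$ preserves $\operatorname{span}(X,V)$. The preimage of $V$ is $J(r)X+J'(r)V$, with $J$ taken along the reversed geodesic, so $V\in\mathcal K$.

Along $\Gamma$ we have $a=1$ and $|b|<\kappa$. Also $j(r)>0$, since there is no focal point within the reach. The two directions on a component of $C$ are sent to its two parallel curves. All these curves are embedded and disjoint by (5). ∎

Any smooth field in $\mathcal K$ pulls back to $aX+bV$ with $a>0$. This is a time change of (2) for the $\kappa$-feedback $\omega=b/a$. It therefore suffices to design a field in $\mathcal K$.

Near each oriented component of $\Sigma$, take Fermi coordinates $(s,y)$ with $y$ positive on the left and metric $G^2ds^2+dy^2$. Let $\varphi$ be the angle from $\partial_s$ to the heading. Then $V=\partial_\varphi$, and
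$$Y=G^{-1}\cos\varphi\,\partial_s+\sin\varphi\,\partial_y$$
lies in $\operatorname{span}(X,V)$. Near $\varphi=0$, put $\tilde Y=(\varphi/\sin\varphi)Y$. In these coordinates $\Psi(\Gamma)=\{y=\varphi=0\}$. By Lemma 10, there is $\eta>0$ such that, for all small $\delta$,
$$
\begin{aligned}
\tilde Y+pV&\in\mathcal K&&\text{if } |y|,|\varphi|\le\delta,\ p\ge-\eta,\\
V+\beta Y&\in\mathcal K&&\text{if } |y|\le2\delta,\ |\beta|\le\eta.
\end{aligned} \tag{6}
$$

Fix a smooth $\mu(\varphi)\ge0$ supported in $(\pi/4,3\pi/4)$, with $\int\mu\sin\varphi\,d\varphi=1$. Take $\delta<\pi/4$ so small that $2\delta\max\mu\le\eta$ and the bands $|y|\le2\delta$ are embedded and disjoint.

Let $B=[-\delta,\delta]^2$. Choose a smooth cutoff $\zeta(y,\varphi)\in[0,1]$ that is supported in the interior of $B$ and equals $1$ on $\frac12B$. For small $\alpha>0$, we borrow a function from the Bogdanov–Takens type of unfolding:
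$$p=y^2+\varphi^2-\alpha(y+\varphi)\ge-\alpha^2/2\ge-\eta.$$
For a smooth $g$ supported in $(-2\delta,2\delta)$ with $|g|\le2\delta$, define
$$
Z_0=\zeta(\tilde Y+pV)+(1-\zeta)V-\mu(\varphi)g(y)Y,
$$
and extend it by $V$ outside the bands. The supports of $\zeta$ and $\mu$ are disjoint, so (6) gives $Z_0\in\mathcal K$. The transverse dynamics do not depend on $s$:
$$
\dot y=\zeta\varphi-\mu(\varphi)\sin\varphi\;g(y),\qquad \dot\varphi=\zeta p+1-\zeta. \tag{7}
$$

**Lemma 11.** *One can choose $\alpha$ and $g$, with $yg(y)\ge0$ for $|y|\ge\delta$, so that the band $|y|\le\delta$ is forward invariant under (7). Every orbit in it converges to the hyperbolic sink $(0,0)$ or the hyperbolic saddle $(\alpha,0)$.*

*Proof.* The inequality $\dot\varphi\le0$ can hold only in the disc $\{p\le0\}$, which lies in $[-2\alpha,2\alpha]^2\subset\frac12B$. The equilibria are therefore $(0,0)$ and $(\alpha,0)$. Their Jacobians are
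$$
\begin{pmatrix}0&1\\-\alpha&-\alpha\end{pmatrix},\qquad
\begin{pmatrix}0&1\\ \alpha&-\alpha\end{pmatrix},
$$
so they are a sink and a saddle.

Suppose that $B$ contains a periodic orbit or a homoclinic loop. At the extrema of $\varphi$ on it, $\dot\varphi=0$. Hence it meets $\{p\le0\}$ and lies in $|\varphi|\le2\alpha$.

Where $\delta/4\le|y|\le\delta/2$, the loop has $|\dot y|\le2\alpha$ and, for small $\alpha$, $\dot\varphi\ge\delta^2/32$. Crossing this region would increase $\varphi$ by at least $\delta^3/(256\alpha)$, which exceeds $4\alpha$ for small $\alpha$. So the loop lies in $\frac12B$. There,
$$\operatorname{div}\big(e^{-2y}(\varphi,p)\big)=-\alpha e^{-2y}<0,$$
which contradicts the divergence theorem. By the Poincaré–Bendixson theorem, every half-orbit contained in $B$ converges to an equilibrium.

Choose a point close to the sink, distinct from it and off the unstable separatrices of the saddle. Its backward orbit must leave $B$. The sides $y=\pm\delta$ are orbit segments, and $\dot\varphi=1$ on $\partial B$, so it leaves through $\varphi=-\delta$. Thus there is an interval $I=[y_1,y_2]\subset(-\delta,\delta)$, with $y_1<y_2$, such that all orbits from $I\times\{-\delta\}$ converge to the sink inside $B$. This interval does not depend on $g$.

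Choose $g=-2\delta$ on $[-\delta,y_1]$ and $g=2\delta$ on $[y_2,\delta]$, with the required sign outside. Then the band is forward invariant. A passage through the support of $\mu$ applies the time-one map of $\dot y=-g(y)$, which sends $[-\delta,\delta]$ into $I$.

Every orbit in the band reaches $B$. If it stays there, it converges to an equilibrium. If it leaves, it returns through $I\times\{-\delta\}$ and converges to the sink. ∎

A slow descent of the center completes the design.

**Theorem 12.** *If $M$ is closed and (5) holds, then Problem 1 has a solution.*

*Proof.* Choose a smooth $F:M\to\mathbb R$ that equals $y^2$ on the bands $|y|\le2\delta$ and has only nondegenerate saddles and maxima elsewhere. Such a function exists because each remaining component has nonempty boundary, so its interior minima can be cancelled [19, Thm. 8.1].

Let $\psi\ge0$ be smooth, vanish exactly on the bands $|y|\le\delta$, and equal $1$ outside the bands $|y|<2\delta$. For small $\varepsilon>0$, the field
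$$Z=Z_0-\varepsilon\,\psi\,dF[\tau]\,X$$
lies in $\mathcal K$.

Over the inner bands, Lemma 11 applies. Its equilibria have $\dot s>0$, so they give hyperbolic closed orbits of $Z$. The attracting ones form $\Psi(\Gamma)$, which proves P1.1.

Outside the inner bands,
$$\dot F=-2yg(y)\,\mu(\varphi)\sin\varphi-\varepsilon\psi\,(dF[\tau])^2\le0,$$
where the first term is absent outside the larger bands. Consider an orbit that never enters an inner band. Its limit set misses $|y|=\delta$, because orbits starting there enter $|y|<\delta$. By LaSalle's principle, both terms of $\dot F$ vanish on the limit set, and therefore $Z=V$ there.

The limit set is thus a union of whole fibers of $Q\to M$ on which $dF[\tau]=0$. Being connected, it is the fiber over one critical point of $F$.

Along this closed orbit, the transverse linearization is $\dot\xi=-\varepsilon\tau\tau^\top H\xi$, where $H=\operatorname{Hess}F$ and $\tau$ rotates at unit rate. Its monodromy is
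$$\mathrm{Id}-\varepsilon\pi H+O(\varepsilon^2).$$
The matrix $H$ is nonsingular and has a negative eigenvalue. For small $\varepsilon$, each of these finitely many orbits is therefore hyperbolic and not attracting. This proves P1.2. ∎

## VIII. Examples

We consider two families of paths. Each path is a regular zero set, as required in [1].

**Sphere.** On the unit sphere in $\mathbb R^3$, take three equally spaced points $n_1,n_2,n_3$ on the equator. For $\pi/6<a<\pi/3$, let $C$ be the zero set of $\prod_i(\langle x,n_i\rangle-\cos a)$. It consists of three circles of curvature $\cot a$. Put
$$w=\pi/3-a,\qquad\kappa_*=\cot w.$$

**Torus.** On the flat torus $\mathbb R^2/\mathbb Z^2$, let $C$ be one circle of radius $a\in(1/4,1/2)$. Put
$$w=1/2-a,\qquad\kappa_*=1/w.$$

In both families $\kappa_*>\max|k_C|$, and the ratio $\kappa_*/\max|k_C|$ tends to infinity as $w\to0$.

**Theorem 13.** *For each of these paths, the following hold.*

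1. *If $\kappa<\kappa_*$, every $\kappa$-feedback that leaves $\Gamma$ invariant has infinitely many closed orbits and positive entropy. If it is smooth, then $\dim_H\mathcal F(\omega)>2$. On the sphere,*
$$h(\omega)\ge\frac{\log2}{\pi(\kappa+3/2)}.$$
2. *If $\kappa>\kappa_*$, Problem 1 has a solution. In particular, some smooth $\kappa$-feedback gives almost global path following with $h(\omega)=0$ and $\dim_H\mathcal F(\omega)\le2$.*

*Proof.* Let $P$ be the complement of the open discs of radius $a$ bounded by $C$. On the sphere, take the three equatorial gaps as gates. On the torus, take the horizontal and vertical gaps. Each gate is a diameter of a geodesic disc of radius $w$ in $P$, whose boundary has curvature $\kappa_*$. Hence $P$ is a $\kappa$-maze for $\kappa<\kappa_*$, and Theorem 7 applies.

On the sphere there are two rooms, and $\lambda=2$. A room with its three sides closed has perimeter
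$$3\pi(\sin a+\sin w)\le3\pi,$$
since $a+w=\pi/3$. Its area is
$$2\pi-3\pi(\cos w-\cos a)\le2\pi,$$
since $w<a$. Thus $\Lambda\le\pi(\kappa+3/2)$.

In both families the reach is $\min(a,w)=w$. The ratio $J'(r)/J(r)$ equals $\cot r$ on the sphere and $1/r$ on the torus. If $\kappa>\kappa_*$, then (5) holds for $r<w$ close to $w$, and Theorem 12 applies. ∎

On the sphere, the least attainable entropy is therefore discontinuous in $\kappa$. It stays bounded away from zero below $\kappa_*$ and vanishes above it.

## IX. Conclusion

Path curvature determines how much steering is needed for local stabilization, but it does not control the complexity of the global closed loop. On every oriented surface, there are Jordan curves for which the local static controller of [1] has no locally Lipschitz extension of zero entropy within the steering bound, even when that bound far exceeds their curvature. For the two families of Section VIII, the transition occurs exactly when the turning circle fits through the gaps in the path.

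The lower bounds concern static feedback and do not cover the dynamic extension in [1]. The case $\kappa=\kappa_*$ and the exact threshold for a general path are not determined here.
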